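# How Approximate Is the Approximate Multi-Sample Update?

Claude

*Autonomous unpublished manuscript*

## 1. Repeated Multi-Sample Updates

Branson, Beijbom and Belongie [1] train a structured SVM by online dual ascent over $K$ sampled labels per example. They approximate the resulting quadratic program by sweeping through the samples with "expand" and "swap" moves, and they allow the sweep to be repeated. Their analysis compares this update with a subgradient step. We ask how much of the *exact* update's dual gain it collects.

With unlimited repetition, the worst-case fraction is $2^{-\Theta(K)}$. In feature dimension $d\le K$ it is $(2K/d)^{-\Theta(d)}$. In this section we express the update in terms of projections and build the hard instances. The bounds are stated in Theorem 2.1.

### 1.1. Notation and Review

Let $\Psi$ be a feature map into $\mathbb R^d$ with $\|\Psi\|\le R$, let $\Delta\in[0,1]$ be the loss, and let $\lambda$ be the regularization constant. At step $t$, the samples $\bar Y^1,\dots,\bar Y^K$ for the example $(X_t,Y_t)$ define

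$$v_j=\frac{\Psi(X_t,\bar Y^j)-\Psi(X_t,Y_t)}{\sqrt{\lambda t}},\qquad b_j=\Delta(\bar Y^j,Y_t)+\sqrt{\lambda t}\,\Big\langle \tfrac{t-1}{t}w^{t-1},v_j\Big\rangle .$$

Changing the new dual variables from $0$ to $\alpha$ raises the dual objective by

$$G(\alpha)=\sum_j\alpha_jb_j-\tfrac12\|u(\alpha)\|^2,\qquad u(\alpha)=\sum_j\alpha_jv_j. \tag{1}$$

The constraints are $\alpha\ge0$ and the *budget* $|\alpha|:=\sum_j\alpha_j\le1$. The exact update attains the constrained maximum $G^*$. We write $\rho=\max_j\|v_j\|\le 2R/\sqrt{\lambda t}$.

**Algorithm 1** (the approximate update of [1], repeated)

1. Set $\alpha\leftarrow0$.
2. In each *sweep*, visit every sample $j$ once and make one move:
   - **Expand**, if $|\alpha|<1$: set $\alpha\leftarrow\alpha+\gamma\mathbf e_j$ with $\gamma\in[0,1-|\alpha|]$.
   - **Swap**, if $|\alpha|=1$: set $\alpha\leftarrow(1-\gamma)\alpha+\gamma\mathbf e_j$ with $\gamma\in[0,1]$.

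Both moves are exact line searches, as in the derivation in [1], and $\gamma$ is the smallest maximizer of $G$. We let the order change arbitrarily between sweeps. Let $G_m$ be the gain after $m$ sweeps, and let $G_\infty=\lim_m G_m$.

Along either move, $G$ is a concave quadratic in $\gamma$. Its derivative at the chosen $\gamma$ is nonnegative whenever $\gamma>0$. A move from $\alpha$ to $\alpha'$ therefore satisfies

$$G(\alpha')-G(\alpha)\ge\tfrac12\|u(\alpha')-u(\alpha)\|^2. \tag{2}$$

### 1.2. Expand Moves As Projections

For the samples with $v_j\ne0$, define

$$r_j(u)=\frac{b_j-\langle v_j,u\rangle}{\|v_j\|},\qquad H_j=\{u:r_j(u)\le0\},\qquad N(u)=\max\{0,\max_j r_j(u)\}.$$

Thus $N(u)$ is the largest distance from $u$ to one of the half-spaces $H_j$. An expand move that leaves $|\alpha|<1$ projects $u$ onto $H_j$, and (2) is then an equality. If $v_j=0$, the move does nothing when $b_j\le0$ and exhausts the budget otherwise. Until the budget is exhausted, Algorithm 1 is therefore a cyclic form of the relaxation method [2].

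The *length* of a sequence of steps is the sum of their norms, and its *energy* is the sum of their squared norms. Steps of total energy $E$ that lie within $m$ sweeps have length at most $\sqrt{mKE}$. A complete sweep of projections touches every $H_j$. If its energy is $\varepsilon$, then

$$N\le\sqrt{K\varepsilon}\quad\text{at both ends of the sweep.} \tag{3}$$

For any point $y$, a projection onto $H_j$ of length $\ell$ changes $\|u-y\|^2$ by $2\ell\, r_j(y)-\ell^2$. Summing over projections from $u$ to $u'$, of total length $\ell$ and energy $E$, gives the standard Fejér-type inequality

$$\|u'-y\|^2\le\|u-y\|^2+2N(y)\,\ell-E. \tag{4}$$

The *slope* of $N$ at $y$ is $\sigma(y)=\min\{\|g\|:g\in\partial N(y)\}$. Let $F$ be one plus the number of distinct positive values of $\sigma$.

### 1.3. A Long, Cheap Path With Few Samples

We construct half-spaces whose intersection lies at distance about $M$ from the origin, although the sweeps spend only $O(M)$ energy. The underlying picture is a convex region in the $(x,z)$-plane whose lower boundary decays geometrically in $x$. A very weak constraint presses $z$ down, and the iterate slides along this boundary. Each unit of progress occurs on its own time scale and costs constant energy.

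We describe the region by a few inequalities in additional variables. This use of extended formulations follows Yannakakis [3] and Ben-Tal and Nemirovski [4]. Here the recursion rescales copies of the region instead of reflecting them.

Fix integers $B\ge2$ and $n\ge1$, and put

$$K=3Bn+3,\qquad M_l=B^l,\qquad T_l=K^{(4B-3)^l},\qquad Q_l=T_l/K.$$

Define heights by $\zeta^0_0=1$ and

$$\zeta^{l+1}_{iM_l+k}=T_l^{-4i}\zeta^l_k\qquad(0\le i<B,\ 0\le k<M_l).$$

By induction, $\zeta^l$ decreases from $1$ to $1/Q_l$, and each entry is at most $K^{-3}$ times the preceding one. It follows that $M_l\le Q_l$ and $M_l+Q_l\le T_l$. It also follows that the sequence $1/\zeta^l_k$ is convex in $k$. The points $(k,1/\zeta^l_k)$ therefore lie in the triangle with *corners*

$$(0,1),\qquad(M_l-1,1),\qquad(M_l-1,Q_l).$$

Introduce triples $\omega_l=(x_l,h_l,z_l)$ for $0\le l\le n$ and one further variable $s$. Fix $h_n=1$, which leaves $d=3n+3$ variables. With $L_{p,q}(x,h,z)=x-ph+qz$, impose

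$$L_{0,1}(\omega_0)\ge0, \tag{5}$$

$$L_{iM_l+p,\;T_l^{4i}q}(\omega_{l+1})\ge T_l^{\,i}\,L_{p,q}(\omega_l), \tag{6}$$

$$z_n\le s,\qquad s\le0. \tag{7}$$

Inequality (6) is required for all $0\le l<n$, all $0\le i<B$, and the three corners $(p,q)$ of level $l$. Counting repetitions, there are $K$ inequalities.

Write $M=M_n$, $T=T_n$ and $\zeta_k=\zeta_k^n$. The Euclidean coordinates of $u\in\mathbb R^d$ are

$$u=\big(x_n,\ \eta\cdot(\text{the other variables in }\omega_0,\dots,\omega_n),\ \theta s\big),\qquad \eta=\frac1{KM^2},\quad\theta=\frac{\eta}{T^2}.$$

In these coordinates, (5)–(7) have nonzero integer normal vectors. The coefficients of (5) and (6) are at most $Q_n\le T$ before rescaling, so their normals have norm at most $3T/\eta$. The first normal in (7) has norm in $[1/\theta,2/\theta]$, and the second has norm $1/\theta$. All these norms are at most $T^4$.

After normalization, we obtain half-spaces $\langle a_j,u\rangle\ge\beta_j$ with $\|a_j\|=1$. Constant terms arise only from $h_n=1$, and so every $\beta_j\ge0$. Let $P$ be the intersection of these half-spaces.

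## 2. Bounds For The Approximation Ratio

Let $\Gamma(K,d)$ be the supremum of $G^*/G_\infty$ over all sweep orders and all instances with $G^*>0$, at most $K$ samples and dimension at most $d$. Only the span of the $v_j$ matters, so $\Gamma(K,K)$ covers every dimension.

**Theorem 2.1** *Algorithm 1 satisfies the following.*

1. **Guarantee:** *For every instance, all sweep orders and every $m\ge1$,*
$$G^*\le272\,K\,\min\{2F,\ \log_2 2m\}\;G_{2m}+\frac{6\rho^2}{m}.$$
*Moreover $F\le\sum_{i=0}^d\binom Ki$, and $F=O(K^{\lceil d/2\rceil})$ for fixed $d$.*

2. **Hard instances:** *For all integers $B\ge2$ and $n\ge1$ there is a structured SVM example with $t=\lambda=R=1$, dimension $3n+3$ and $K=3Bn+3$ incorrect labels, all of them sampled, such that for all sweep orders*
$$G_\infty\le120\,B^{-n}\,G^*.$$
*This example has $G^*>0$ and $\log(\rho^2/G^*)=O(n(4B)^n\log K)$.*

3. **Worst-case ratio:** *For $K\ge2$ and $1\le d\le K$,*
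$$\Gamma(K,d)=(2K/d)^{\Theta(d)},\qquad \frac{2^{K/6}}{303}\le\Gamma(K,K)\le544\,K\,2^K.$$

4. **Dependence on scale:** *If $G^*>0$ and $m\ge\max\{1,12\rho^2/G^*\}$, then $G^*/G_{2m}\le544K\log_2 2m$. However, there are no constants $c\ge0$ and $0<\delta<1$ such that $G^*/G_\infty=O\big(K^c\log^{1-\delta}(2+\rho^2/G^*)\big)$ on all instances.*

The closest earlier results bound the squared displacement of a sequence of projections by a multiple of its energy. For sweeps over $K$ hyperplanes with a common point, Sakai's inequality [5] gives the multiple $O(K^2)$. Kirchheim, Kopecká and Müller [6] treat arbitrary orders on $K$ subspaces of finite dimension or codimension, with constants that do not depend on the angles. The existence of angle-free bounds is thus their discovery. We know of no earlier determination of the growth rate for sweeps over half-spaces. Lemmas 2.2, 2.3 and 2.6 show that it is $2^{\Theta(K)}$, so no polynomial bound like Sakai's extends from equations to inequalities.

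The swap move is the polyhedral coordinate descent step later analyzed by Mazumder and Wang [7]. Their Theorem 2.1 gives $O(1/m)$ convergence for cyclic exact line searches toward all vertices of a polytope, when minimizing a smooth convex function. It does not cover expand moves. It does supply a remedy: if the true label is added as a sample with initial weight $1$, then every move is a swap and $G_m\to G^*$.

Theorem 2.1 has two consequences for the algorithm as it stands. First, neither repeating the sweeps, nor shuffling them, nor visiting the most violated label first guarantees a polynomial ratio. The regret analysis of [1] is unaffected, since it uses only the gain of a subgradient step. Second, an exponential ratio requires $G^*/\rho^2$ to be doubly exponentially small. When $G^*/\rho^2$ is at least inverse polynomial in $K$, polynomially many sweeps give ratio $O(K\log K)$.

We do not determine the base of the exponential. For fixed $d$, our bounds place $\Gamma(K,d)$ between $\Omega(K^{\lfloor d/3\rfloor-1})$ and $O(K^{\lceil d/2\rceil+1})$.

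**Proof** *Part 1.* Put $\Lambda=\min\{2F,\log_22m\}\ge1$. Suppose first that the budget is not exhausted during the first $m$ sweeps. Their energy is then $2G_m$. By (3), one of them starts at a point $u$ with $N(u)\le\sqrt{2KG_m/m}$. Lemma 2.2 gives $\|u\|^2\le132K\Lambda G_m$. Samples with $v_j=0$ have $b_j\le0$ in this case, so every feasible $\alpha$ satisfies

$$G(\alpha)\le\tfrac12\|u\|^2+\sum_j\alpha_j\big(b_j-\langle v_j,u\rangle\big)\le\tfrac12\|u\|^2+\rho N(u)\le67K\Lambda G_m+\frac{\rho^2}{2m}.$$

Otherwise the budget is exhausted at some $\hat\alpha$ within the first $m$ sweeps. Inequality (2) and Lemma 2.2 give $\|u(\hat\alpha)\|^2\le132K\Lambda G_{2m}$. Lemma 2.4 then yields the claim, because $264K\Lambda+4K+4\le272K\Lambda$. The bounds on $F$ are Lemma 2.3.

*Part 2.* Lemmas 2.5 and 2.6 analyze the projections for the construction of Section 1.3. Lemma 2.7 turns that construction into the required example.

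*Part 3.* Letting $m\to\infty$ in part 1 gives $G^*\le544KF\,G_\infty$. Both upper bounds follow from $F\le\min\{2^K,(3K/d)^d\}$.

For $K\ge9$, part 2 with $B=2$ and $n=\lfloor(K-3)/6\rfloor$ gives the lower bound on $\Gamma(K,K)$. For smaller $K$ that bound is trivial.

For $d\ge192$, take $n=\lfloor d/12\rfloor$ and $B=\lfloor(K-3)/(3n)\rfloor\ge2K/d$. This gives
$$\Gamma(K,d)\ge(2K/d)^{n-7}\ge(2K/d)^{d/24}.$$
For $d<192$ it suffices to show $\Gamma(K,1)\ge K$. Take $v_j=1/j$ and $b_j=b=1/(2K^2)$, in the order $1,\dots,K$. The algorithm makes $K$ steps of length $b$, uses total weight $bK(K+1)/2<1$, and never moves again. Hence $G_\infty=Kb^2/2$, whereas $G(\mathbf e_K/2)=K^2b^2/2$.

*Part 4.* The first statement is immediate from part 1. For the second, fix $n>c/\delta$ and let $B\to\infty$ in part 2. The ratio is at least $B^n/120$, while the proposed bound is at most $B^{c+n(1-\delta)+o(1)}$. ∎

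**Lemma 2.2** *Consider at most $m$ complete sweeps of projections onto at most $K$ half-spaces, followed by at most $K$ arbitrary steps. If the whole sequence leads from $u$ to $u'$ and has energy $E$, then*
$$\|u'-u\|^2\le66\,K\min\{2F,\log_22m\}\,E.$$
*The half-spaces need not have a common point.*

**Proof** If no sweep is complete, then $\|u'-u\|^2\le KE$. Otherwise let block $k$ consist of sweeps $2^k,\dots,2^{k+1}-1$, and let $0,\dots,J$ be the complete blocks. Let $E_k$ be the energy of block $k$, and let $c_k$ be the endpoint of its sweep of least energy. By (3),
$$N(c_k)\le2^{-k/2}\sqrt{KE_k}.$$

For $k<k'\le J$, put $W=K(E_k+\dots+E_{k'})$. The path from $c_k$ to $c_{k'}$ has length at most $2^{(k'+1)/2}\sqrt W$. We show that

$$\|c_{k'}-c_k\|\le5\sqrt W \tag{8}$$

in each of two cases.

*Case 1: $k'=k+1$.* Inequality (4) with $y=c_k$ gives $\|c_{k'}-c_k\|^2\le4W$.

*Case 2: no slope lies in $(2^{-k'/2},2^{-k/2}]$.* Let $y$ minimize $N(y)+2^{-k/2}\|y-c_k\|$. A minimizer exists because $N\ge0$, and comparison with $c_k$ gives $\|y-c_k\|\le\sqrt W$. Optimality gives $\sigma(y)\le2^{-k/2}$, and hence $\sigma(y)\le2^{-k'/2}$.

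Put $D=\|c_{k'}-y\|$. By convexity,
$$N(y)\le N(c_{k'})+\sigma(y)D\le2^{-k'/2}(\sqrt W+D).$$
Now (4) gives $D^2\le W+2\sqrt{2W}(\sqrt W+D)$. Thus $D\le(1+2\sqrt2)\sqrt W$, and (8) follows.

Mark the interval $[k,k+1]\subseteq[0,J]$ if some slope lies in $(2^{-(k+1)/2},2^{-k/2}]$. At most $F-1$ intervals are marked. Divide $[0,J]$ into the marked intervals and the maximal runs of unmarked ones. The number $I$ of pieces satisfies
$$I+1\le\min\{2F,J+1\}\le\min\{2F,\log_22m\}.$$
Inequality (8) applies to every piece, and each block belongs to at most two pieces. By Cauchy–Schwarz, $\|c_J-c_0\|\le5\sqrt{2IKE}$.

It remains to account for the two ends. We have $\|c_0-u\|\le\sqrt{KE}$. There are fewer than $2^{J+2}$ complete sweeps, so the argument of Case 1 places the end of the last one within $2\sqrt{KE}$ of $c_J$. The final steps add at most $\sqrt{KE}$. Therefore
$$\|u'-u\|^2\le(4+5\sqrt{2I})^2KE\le66(I+1)KE.\qquad∎$$

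**Lemma 2.3** *We have $F\le\sum_{i=0}^d\binom Ki$, and $F=O(K^{\lceil d/2\rceil})$ for fixed $d$.*

**Proof** If $\sigma(y)>0$, then $N(y)>0$. In that case $\partial N(y)$ is the convex hull of the gradients $\nabla r_j$ over the set $S(y)=\arg\max_j r_j(y)$.

The minimum-norm point $g$ of this hull lies on the face cut out by the supporting hyperplane $\langle g,\cdot\rangle=\|g\|^2$. By Carathéodory's theorem, $g$ lies in the convex hull of at most $d$ of the gradients. It is also the minimum-norm point of this smaller hull. Every positive slope is thus determined by a nonempty set of at most $d$ indices.

Distinct sets $S(y)$ correspond to distinct faces of the polyhedron $\{(y,\tau):\tau\ge r_j(y)\text{ for all }j\}$. By the upper bound theorem [8], a polyhedron defined by $K$ inequalities in $\mathbb R^{d+1}$ has $O(K^{\lfloor(d+1)/2\rfloor})$ faces for fixed $d$. ∎

**Lemma 2.4** *If the budget is exhausted at $\hat\alpha$ during the first $m$ sweeps, then*
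$$G^*\le2\|u(\hat\alpha)\|^2+(4K+4)G_{2m}+6\rho^2/m.$$

**Proof** We first find a good point that uses the whole budget. Let $\alpha^*$ be optimal, and write $u^*=u(\alpha^*)$ and $\hat u=u(\hat\alpha)$. Scaling $\alpha^*$ down cannot increase $G$, so $\|u^*\|^2\le2G^*$.

Put $c=1-|\alpha^*|$ and $\alpha'=\alpha^*+c\hat\alpha$, so that $|\alpha'|=1$. Concavity gives $G(c\hat\alpha)\ge0$. Hence

$$G(\alpha')=G^*+G(c\hat\alpha)-c\langle u^*,\hat u\rangle\ge G^*-\tfrac14\|u^*\|^2-\|\hat u\|^2\ge\tfrac12G^*-\|\hat u\|^2. \tag{9}$$

We now bound $G(\alpha')$ by a one-sweep estimate of the kind used for cyclic coordinate methods; compare [7]. Write $\bar G=G_{2m}$. One of the sweeps $m+1,\dots,2m$ gains at most $\bar G/m$. Let $u_0$ be its starting point. Let $\alpha^j$ be the state just before it visits sample $j$, and put $u_j=u(\alpha^j)$. By (2), $\|u_j-u_0\|\le\sqrt{2K\bar G/m}$.

Define $\phi_j(u)=b_j-\langle v_j,u\rangle+\frac12\|u\|^2$. A swap at $\alpha^j$ with parameter $\gamma$ gains
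$$\gamma\big(\phi_j(u_j)-G(\alpha^j)\big)-\tfrac12\gamma^2\|v_j-u_j\|^2.$$
For $\gamma=1/m$ this is at most $\bar G/m$, so $\phi_j(u_j)\le2\bar G+2\rho^2/m$. The function $\phi_j$ is $2\rho$-Lipschitz on the ball of radius $\rho$, which contains all the iterates. Therefore
$$\phi_j(u_0)\le2\bar G+\frac{2\rho^2}m+2\rho\sqrt{\frac{2K\bar G}m}\le(2K+2)\bar G+\frac{3\rho^2}m.$$
Finally, $\sum_j\alpha'_j\phi_j(u_0)=G(\alpha')+\frac12\|u(\alpha')-u_0\|^2\ge G(\alpha')$. Combining this with (9) proves the lemma. ∎

The remaining lemmas concern the half-spaces of Section 1.3.

**Lemma 2.5**

(a) *For every $u$ and every $0\le k<M$, the first coordinate of $u$ satisfies $x_n\ge k-6N(u)/(\theta\zeta_k)$.*

(b) *There are points $y_k=(k,\pi_k)$, $0\le k\le M$, with $\|\pi_k\|\le1/M$, such that $N(y_k)\le\theta\zeta_k$ for $k<M$ and $y_M\in P$.*

**Proof** (a) Each of (5) and (6) is violated by at most $\xi=3TN(u)/\eta$. We claim that
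$$L_{k,\,1/\zeta^l_k}(\omega_l)\ge-T_l\,\xi\qquad(0\le k<M_l).$$
For $l=0$ this follows from (5). Both sides of (6) are affine in $(p,q)$, so (6) holds up to $\xi$ on the whole triangle. At $(p,q)=(k,1/\zeta^l_k)$ it gives
$$L_{iM_l+k,\;1/\zeta^{l+1}_{iM_l+k}}(\omega_{l+1})\ge-(T_l^{i+1}+1)\xi\ge-T_{l+1}\xi,$$
which proves the claim.

At $l=n$ we obtain $x_n-k+z_n/\zeta_k\ge-3N(u)/\theta$. The two inequalities (7) give $z_n\le3N(u)/\theta$. Since $\zeta_k\le1$, part (a) follows.

(b) We show by induction on $l$ that for each $k<M_l$, the constraints (5) and (6) on $\omega_0,\dots,\omega_l$ have a solution with $\omega_l=(k,1,\zeta^l_k)$ and all entries in $[0,M_l]$. This is clear for $l=0$.

For the index $i'M_l+k$ at level $l+1$, multiply the level-$l$ solution for $k$ by $T_l^{-i'}$. This preserves the constraints it satisfied, as they are homogeneous. Then append $\omega_{l+1}=(i'M_l+k,\,1,\,T_l^{-4i'}\zeta^l_k)$. With $\nu=i-i'$, the new constraints read

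$$-\nu M_l+(k-p)+T_l^{4\nu}q\zeta^l_k\ \ge\ T_l^{\nu}\big(k-p+q\zeta^l_k\big).$$

We have $|k-p|\le M_l-1$ and $1/Q_l\le q\zeta^l_k\le Q_l$. In particular, the right side is at most $T_l^{\nu+1}$. There are three cases.

- If $\nu=0$, the two sides are equal.
- If $\nu<0$, the left side is at least $1\ge T_l^{\nu+1}$.
- If $\nu>0$, the left side is at least $T_l^{4\nu-1}-(\nu+1)T_l\ge T_l^{\nu+2}-T_l^{\nu+1}\ge T_l^{\nu+1}$.

For $k<M$, let $y_k$ be the level-$n$ solution with $s=0$. It violates only $z_n\le s$, by the amount $\zeta_k$. Hence $N(y_k)\le\theta\zeta_k$.

Obtain $y_M$ from $y_{M-1}$ by setting $x_n=M$ and $z_n=0$. Then (7) holds. The only other change is to the left sides of (6) for $l=n-1$, which increase by $1-T_{n-1}^{4i}q/Q_n\ge0$. Thus $y_M\in P$.

In all cases $\|\pi_k\|\le\eta M\sqrt{3n+1}\le1/M$. ∎

**Lemma 2.6** *The distance $D$ from $0$ to $P$ lies in $[M/2,2M]$. Every sequence of sweeps of projections starting at $0$ has total energy at most $30M$.*

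**Proof** Lemma 2.5 gives $M-1\le D\le M+1/M$, and $M\ge2$. By (4), every iterate $u=(x_n,u_\perp)$ satisfies $\|u-y_M\|\le\|y_M\|$. Consequently $\|u_\perp\|\le M+2/M\le2M$.

We track the potential $\|u-y_k\|^2$, where the counter $k$ starts at $0$. The initial potential is at most $1$. Before a sweep of energy $\varepsilon$, increment $k$ repeatedly for as long as
$$k<M\quad\text{and}\quad\varepsilon<16K\theta^2\zeta_k^2.$$
When the increments stop, $2N(y_k)\sqrt{K\varepsilon}\le\varepsilon/2$. By (4), the sweep then lowers the potential by at least $\varepsilon/2$.

Whenever the counter passes from $k$ to $k+1$, we have $x_n\ge k-2$. For $k=0$, this holds because the potential is still at most $1$. For $k\ge1$, inequality (3) gives $N(u)\le4K\theta\zeta_k$. Lemma 2.5(a) with index $k-1$, together with $K\ge9$, then gives
$$x_n\ge k-1-24K\,\zeta_k/\zeta_{k-1}\ge k-1-24/K^2\ge k-2.$$

An increment therefore raises the potential by
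$$2(k-x_n)+1-2\langle u_\perp,\pi_{k+1}-\pi_k\rangle+\|\pi_{k+1}\|^2-\|\pi_k\|^2\le5+8+1=14.$$
There are at most $M$ increments, and the potential is nonnegative. Half the total energy is thus at most $1+14M\le15M$. ∎

**Lemma 2.7** *Put $C=T^{5d}$ and $\kappa=1/(4K^2C^2M)$. At $t=\lambda=1$, give the true label the feature vector $0$. Give the $j$-th incorrect label the feature vector $a_j$ and the loss $\kappa\beta_j$. This example satisfies Theorem 2.1.2.*

**Proof** We have $v_j=a_j$ and $b_j=\kappa\beta_j$. The losses lie in $[0,1]$ because $0\le\beta_j\le D\le2M$. We must check that the budget obstructs neither the algorithm nor a solution of large gain. For this we make Hoffman's error bound [9] explicit.

Independent integer vectors have Gram determinant at least $1$. Any independent subset of the $a_j$ therefore has Gram determinant at least $T^{-8d}$, and its Gram eigenvalues are at most $d\le T$. For coefficients $\mu$ supported on such a subset,
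$$\Big(\sum_j|\mu_j|\Big)^2\le d\sum_j\mu_j^2\le d^{\,d}\,T^{8d}\Big\|\sum_j\mu_ja_j\Big\|^2\le C^2\Big\|\sum_j\mu_ja_j\Big\|^2.$$

By the optimality conditions and Carathéodory's theorem, the projection of any $u$ onto $P$ has the form $u+\sum_j\mu_ja_j$. Here $\mu\ge0$ is supported on tight constraints with independent normals. Hence
$$\operatorname{dist}(u,P)^2=\sum_j\mu_jr_j(u)\le C\operatorname{dist}(u,P)\,N(u).$$

By (3), a sweep starting at $u$ has energy $\varepsilon\ge\operatorname{dist}(u,P)^2/(KC^2)$. By (4), it lowers the squared distance to $P$ by at least $\varepsilon$. The sweep therefore has length at most $\sqrt K\operatorname{dist}(u,P)$, and it multiplies the distance by at most $1-1/(2KC^2)$. Starting from $0$, all sweeps together have length at most $2K^{3/2}C^2D<1/\kappa$.

The half-spaces of the SVM example are those of Section 1.3 scaled by $\kappa$. Since the $v_j$ are unit vectors, $|\alpha|$ equals the length traveled, which stays below $1$. Every move is thus a projection, and Lemma 2.6 gives
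$$G_\infty\le15\kappa^2M.$$

Now let $\mu$ be the coefficient vector above for $u=0$. Then $|\kappa\mu|\le\kappa CD<1$, so
$$G^*\ge G(\kappa\mu)=\tfrac12\kappa^2D^2\ge\tfrac18\kappa^2M^2.$$
It follows that $G_\infty\le120\,G^*/M$, with $M=B^n$. Finally $\rho=1$, and $\log(1/G^*)=O(d\log T)=O(n(4B)^n\log K)$. ∎
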